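# THE PRICE OF CONVEXITY IN ORDER SELECTION FOR FINITE MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-likelihood of a mixture model is concave in the mixing distribution. A convex penalty would therefore reduce order selection to one concave maximization. We study when this can work for mixtures of a $d$-parameter exponential family. For $d=1$, an explicit linear penalty selects the order consistently, needs no upper bound on it, and comes arbitrarily close to the best possible detection rate. For $d\ge2$, we prove a barrier that applies to every convex penalty. If the fit avoids over-fitting uniformly over mixtures of order at most $k\ge 3$, then its worst Hellinger error on these mixtures is at least of order $n^{-1/k}$, whereas BIC attains $n^{-1/2}$ up to a logarithm. If this holds for every $k$, the fit has no polynomial rate of convergence at a generic mixing distribution. The obstruction is topological.

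Short Title: CONVEX ORDER SELECTION

AMS subject classifications. Primary 62G05; secondary 62G20, 90C25.

KEY WORDS: Brouwer's theorem, Chebyshev system, convex penalty, finite mixture model, LASSO.

**1. Introduction.** The number of components of a mixture is usually chosen by fitting each candidate order and comparing the fits. Chen and Khalili (2008) proposed instead to let one penalized fit determine its own order, as the LASSO (Tibshirani, 1996) and SCAD (Fan and Li, 2001) do in regression. Manole and Khalili (2021) extended the idea to multi-parameter kernels. These criteria are not concave, and their theory concerns a global maximizer that an algorithm may not find. Yet the likelihood itself is concave in the mixing distribution (Lindsay, 1983). It is natural to ask whether some convex penalty could complete the analogy with the LASSO.

Three lines of work bear on this question. Information criteria are consistent under weak conditions (Leroux, 1992; Keribin, 2000; Gassiat and van Handel, 2013), but they are not convex. Gassiat and Naulet (2026) give minimax benchmarks for the order of a normal mixture, attained by counting eigenvalues.

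The nonparametric maximum likelihood estimator solves a concave problem and has few support points (Polyanskiy and Wu, 2020). Under a finite normal mixture with a compact parameter space, it attains the parametric rate (Zhang and Volgushev, 2026) and its order is bounded in probability (Han, Shen and Wu, 2026).

Closest to our question is the Beurling LASSO, a least squares fit with a total variation penalty. It recovers the number of atoms under a non-degeneracy condition (Duval and Peyré, 2015; De Castro, Gadat, Marteau and Maugis-Rabusseau, 2021). On the line this condition can hold without separation (Denoyelle, Duval and Peyré, 2017; Duval, 2020). Poon and Peyré (2019) show that clustered atoms are more delicate in higher dimensions. These results concern one particular penalty. Barriers for broad classes of convex penalties are known in high-dimensional regression (Celentano and Montanari, 2022), but we know of none for mixtures.

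We show that the answer is decided by the dimension $d$ of the component parameter. Our main result is that for $d\ge2$ no convex penalty, however it depends on $n$, combines uniform protection against over-fitting with a polynomial rate of convergence. The result covers bivariate normal mixtures with known covariance, and the loss begins at three components. For $d=1$ we construct a convex penalty that loses essentially nothing in rate.

Section 2 fixes the model, and Section 3 describes convex order selection. The theorems are stated in Section 4. Section 5 treats computation and Section 6 the remaining questions. All proofs are in the Appendix.

**2. The mixture model.** Let
$$f(y;\theta)=\exp\{\theta^{\tau}y-\psi(\theta)\},\qquad y\in\mathbf R^d,$$
be an exponential family of densities with respect to a measure $\nu$, and let $\Theta\subset\mathbf R^d$ be a compact rectangle with non-empty interior. The regularity conditions $A_1$–$A_2$ of the Appendix are assumed throughout. They hold for normal kernels with known covariance and for products of Poisson kernels.

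Let $\mathcal P$ be the set of all probability distributions on $\Theta$, with the weak topology. For $G\in\mathcal P$ put
$$f_G(y)=\int_\Theta f(y;\theta)\,dG(\theta).$$
We write $P_G$ for the corresponding law, of one observation or of a sample. The order $K(G)\le\infty$ is the number of support points of $G$, and $\mathcal M_k=\{G:K(G)\le k\}$. We use the Hellinger distance and the distance to $\mathcal M_k$,
$$h^2(G,H)=\int(\sqrt{f_G}-\sqrt{f_H})^2d\nu,\qquad \Delta_k(G)=\min_{H\in\mathcal M_k}h(G,H).$$

Let $\hat G_n$ be an estimator based on a random sample $Y_1,\dots,Y_n$, and let $\hat K_n=K(\hat G_n)$. Under-fitting cannot be excluded uniformly, because a component may be too faint to detect. Only the other error can be controlled in this way (Donoho, 1988). We call $\hat G_n$ *honest at order $k$* if
$$\sup_{G\in\mathcal M_k}P_G(\hat K_n>k)\to0,$$
and *honest* if this holds for each fixed $k$.

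**3. Convex order selection.** Let $l_n(G)=\sum_{i=1}^n\log f_G(Y_i)$. A maximum penalized likelihood estimator (MPLE) is any measurable choice of a maximizer over $\mathcal P$ of
$$\tilde l_n(G)=l_n(G)-J_n(G).\tag{1}$$
By a *convex penalty* we mean a non-random, convex, lower semicontinuous function $J_n:\mathcal P\to(-\infty,\infty]$ that is not identically infinite. Weighted $L_1$ norms, norms of moment matrices and closed convex constraints are all included. No smoothness is required.

For $d=1$ we propose the linear penalty
$$J_n(G)=\lambda_n\int p\,dG,\qquad p(\theta)=\int e^{\psi(\theta+s)-\psi(\theta)}d\rho(s),\qquad 0\le\lambda_n\le n.\tag{2}$$
Here $\rho$ is a fixed non-zero, non-atomic finite measure with compact support, scaled so that $p\le1$ on $\Theta$. For the $N(\theta,1)$ kernel one may take $p(\theta)\propto\sinh(\theta)/\theta$. For the Poisson kernel with mean $\mu$ one may take $p\propto(e^\mu-1)/\mu$.

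To see the idea, note that $p(\theta)=E_\theta q(Y)$ with $q(y)=\int e^{sy}d\rho(s)$, and that
$$q(y)f_G(y)=\iint e^{\psi(\theta+s)-\psi(\theta)}f(y;\theta+s)\,d\rho(s)\,dG(\theta).\tag{3}$$
In the likelihood equations, the penalty thus subtracts a small diffuse mixture from the data. This removes both types of over-fitting distinguished by Chen and Khalili: components of tiny weight, and components that nearly coincide.

**4. Asymptotic properties.** We first treat $d=1$ and then $d\ge2$.

**Theorem 1** *(A convex penalty suffices when $d=1$). Let $d=1$ and let $\hat G_n$ be an MPLE for the penalty (2).*

*(a) For each $k$ there is a constant $C$ such that, for all $n$, $\lambda_n>0$ and $G_0\in\mathcal P$, with $P_{G_0}$-probability at least $1-Cn/\lambda_n^2$,*
$$\Delta_k(G_0)\le\frac{\lambda_n}{Cn}\ \Longrightarrow\ \hat K_n\le k\ \Longrightarrow\ \Delta_k(G_0)\le h(\hat G_n,G_0)\le\frac{C\lambda_n}{n}.$$

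*(b) $\hat K_n\to K(G_0)$ in probability for every $G_0$ of finite order if and only if $\lambda_n/\sqrt n\to\infty$ and $\lambda_n/n\to0$. In that case $\hat G_n$ is honest.*

*(c) $h^2(\hat G_n,G_0)=O_p(n^{-1/2}+\lambda_n/n)$ uniformly over $G_0\in\mathcal P$.*

**Remark 1** Any estimator that is honest at order $k$ satisfies $P_G(\hat K_n>k)\le\sqrt n\,\Delta_k(G)+o(1)$, by the Hellinger bound on total variation. Since $\lambda_n/\sqrt n$ may diverge arbitrarily slowly, part (a) is optimal up to that factor at every $G_0$. No separation or minimal weight is assumed.

In every dimension, counting components gives honesty at a nearly parametric rate. We record this benchmark, a uniform form of familiar results on information criteria.

**Theorem 2** *(A non-convex benchmark). Let $d\ge1$ and $J_n(G)=a_nK(G)$ with $a_n\to\infty$. Then the MPLE is honest, and $h(\hat G_n,G_0)=O_p(\sqrt{a_n/n})$ uniformly over each $\mathcal M_k$.*

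The next theorem is the main result.

**Theorem 3** *(A barrier for all convex penalties when $d\ge2$). Let $d\ge2$, $k\ge3$ and $b>0$. Let $G_*$ have finite order $m$ and a support point in the interior of $\Theta$. Let $\mathcal N$ be a neighbourhood of $G_*$, and put $K=m+k-1$. There exist $\alpha>0$ and $n_0$ such that, for every $n\ge n_0$ and every convex penalty $J_n$, some $G_n\in\mathcal N\cap\mathcal M_K$ satisfies*
$$P_{G_n}\big\{\hat K_n>K\ \text{ or }\ h(\hat G_n,G_n)\ge b\,n^{-1/k}\big\}\ge\alpha .$$

The basic case is $m=1$, for which $K=k$.

**Theorem 4** *(The price of honesty). Let $d\ge2$ and let $J_n$ be any sequence of convex penalties.*

*(a) In the setting of Theorem 3, if the MPLE is honest at order $K$, then there are $G_n\in\mathcal N\cap\mathcal M_K$ with*
$$P_{G_n}\{h(\hat G_n,G_n)>b\,n^{-1/k}\}\to1.$$

*(b) If the MPLE is honest, then for every $G$ in a dense $G_\delta$ subset of $\mathcal P$ there is no $\gamma>0$ such that $h(\hat G_n,G)=O_p(n^{-\gamma})$ under $P_G$.*

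Theorems 1 and 4 give the following dichotomy.

**Corollary** *There is a sequence of convex penalties whose MPLE is honest and converges at a polynomial rate at every $G\in\mathcal P$ if and only if $d=1$.*

**Remark 2** The mechanism is as follows. Identify a plane in the parameter space with $\mathbf C$. Every mixing distribution on the circle $|z|=t$ is within $O(t^k)$ of $\mathcal M_k$. When $t^k$ is of order $n^{-1/2}$, an honest method must therefore fit at most $k$ atoms to it.

Convexity makes the fit a stable function of the population. Brouwer's theorem then yields a population with $\int|z|^2dG\ge t^2$ whose fit has $\int z^jd\hat G_n\approx0$ for $j=1,\dots,k$. The only $k$-point distribution for which these $k$ moments vanish is the point mass at $0$. So the fit misses a second moment of size $t^2\asymp n^{-1/k}$.

The contrast with $d=1$ recalls Mairhuber's (1956) theorem that non-trivial Chebyshev systems do not exist on planar domains.

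One may hope to escape by computing several convex fits and letting the data choose among them, for instance by cross-validation. A polynomial loss remains.

**Theorem 5** *(Several convex fits). Let $d\ge2$, $L\ge1$ and $b>0$. There exist $\alpha>0$ and $n_0$ such that, for $n\ge n_0$ and any $L$ convex penalties with MPLEs $\hat G_{n1},\dots,\hat G_{nL}$, some $G_n\in\mathcal M_{3L}$ satisfies*
$$P_{G_n}\big\{\text{for every } l,\ \ K(\hat G_{nl})>3L\ \text{ or }\ h(\hat G_{nl},G_n)\ge b\,n^{-1/3}\big\}\ge\alpha .$$

Thus a rule that chooses from a fixed list of convex fits, is honest at order $K$, and has error $O_p(n^{-1/3})$ uniformly on $\mathcal M_K$ needs a list of length greater than $K/3$ when $3$ divides $K$.

**5. Numerical solutions.** For the penalty (2), put $\varepsilon=\lambda_n/n$ and define the gradient function
$$D(\theta;G)=\frac1n\sum_{i=1}^n\frac{f(Y_i;\theta)}{f_G(Y_i)}-\varepsilon p(\theta)-\Big(1-\varepsilon\int p\,dG\Big).\tag{4}$$
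It is the derivative of $\tilde l_n/n$ at $G$ towards the point mass at $\theta$, and $\int D(\theta;G)\,dG(\theta)=0$. By concavity, $G$ is an MPLE if and only if $D(\cdot\,;G)\le0$ on $\Theta$. Vertex direction algorithms for nonparametric maximum likelihood therefore apply; see Lindsay (1983).

Exact global maximization is not needed. The proof of Lemma 4 below applies to any finitely supported $G$ that satisfies the first-order conditions in its weights and locations and has $\sup_\theta D(\theta;G)\le\varepsilon^2$. The last condition can be checked by a search over an interval.

**6. Conclusion and further discussion.** With one parameter per component, a single concave maximization selects the order at essentially the best possible rate. With two or more parameters no convex penalty can do so. Non-convexity is then a necessary feature of an honest and accurate criterion of the form (1).

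The barrier concerns uniform control of over-fitting. It does not exclude consistency at each fixed mixture, or good behaviour under a separation assumption. It does not cover penalties built from the data or a tuning parameter chosen from a continuum, and it is not a statement about computational hardness.

We do not know whether the exponent $1/k$ can be attained by a convex penalty. Our constants are not explicit, and we have not studied the choice of $\lambda_n$ in small samples. Normal mixtures in both mean and variance violate $A_2$ and remain open.

## APPENDIX: Regularity Conditions and Proofs

**Regularity Conditions**

$A_1$. $\psi(\theta)=\log\int e^{\theta^\tau y}d\nu(y)$ is finite for all $\theta\in\mathbf R^d$.

$A_2$. The support of $\nu$ has an interior point or contains $\{0,1,2,\dots\}^d$.

The constant $C$ may change from line to line. It may depend on $\nu,\Theta,\rho$, the orders involved, $G_*$ and $\mathcal N$. It never depends on $n$, $\lambda_n$, the sample, the scale $t$ below, or the convex penalties in Theorems 3–5. We write $Pg=\int g\,dP$, and $Q_n$ is the empirical distribution.

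Let $R=\max_\Theta|\theta|$. Since $|\partial_y^\beta f_G|\le R^{|\beta|}f_G$, for derivatives of bounded order we have, uniformly in $G\in\mathcal P$ and $\theta\in\Theta$,
$$f_G\le Ce^{R|y|},\qquad|\partial^\beta_y(1/f_G)|\le Ce^{R|y|},\qquad|\partial_y^\beta\partial_\theta^{\beta'} f(y;\theta)|\le Ce^{(R+1)|y|}.\tag{5}$$
Let $\|Q-P\|$ be the supremum of $|(Q-P)g|$ over smooth $g$ with $|\partial^\beta g(y)|\le e^{(2R+1)|y|}$ for $|\beta|\le d$. If $|\partial^\beta u|\le Be^{(R+1)|y|}$ for $|\beta|\le d$, then (5) gives
$$|(Q-P)(u/f_G)|\le CB\|Q-P\|.\tag{6}$$
Put $\chi^2(G,H)=\int(f_G-f_H)^2/f_H\,d\nu$, so that $\chi^2\ge h^2$. By the Cauchy–Schwarz inequality, every event $E$ determined by the sample satisfies
$$P_H(E)\ge P_G(E)^2\exp\{-n\chi^2(G,H)\}.\tag{7}$$

**Lemma 1** *$E_G\|Q_n-P_G\|^2\le C/n$ for all $G\in\mathcal P$.*

**Proof.** Let $W(y)=\exp\{(2R+2)(1+|y|^2)^{1/2}\}$. For the functions $g$ above, $g/W$ is bounded in the Sobolev space $H^d(\mathbf R^d)$. Since $d>d/2$, evaluation at $y$ is represented in this space by an element $\xi_y$ whose norm does not depend on $y$. Thus $g(y)=\langle g/W,W(y)\xi_y\rangle$.

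Hence $\|Q_n-P_G\|$ is at most $C$ times the norm of the centred average of the independent vectors $W(Y_i)\xi_{Y_i}$. The mean square of that norm is at most $CE_GW^2(Y)/n\le C/n$. ♠

The next lemma uses the interpolation method for comparing moments of Wu and Yang (2020); see also Doss, Wu, Yang and Zhou (2023). Let $|\varphi|_k$ be the largest supremum norm on $\Theta$ of the derivatives of $\varphi$ of order at most $2k$ in each variable.

**Lemma 2** *The map $G\mapsto P_G$ is one-to-one on $\mathcal P$. For $H\in\mathcal M_k$, $G\in\mathcal P$ and smooth $\varphi$,*
$$\Big|\int\varphi\,d(G-H)\Big|\le C|\varphi|_k\int|f_G-f_H|\,d\nu\le 2C|\varphi|_k\,h(G,H).\tag{8}$$
*Moreover $h(G,H)\le C\int|f_G-f_H|d\nu$ and $\|P_G-P_H\|\le Ch(G,H)$, and for every $G'\in\mathcal P$,*
$$\big|(Q-P)\{(f_G-f_H)/f_{G'}\}\big|\le Ch(G,H)\|Q-P\|.\tag{9}$$

**Proof.** List $k$ points forming the support of $H$, with repetitions if necessary. Let $\omega_i$ be the monic polynomial of degree $k$ whose zeros are their $i$th coordinates. Let $I_i$ be Hermite interpolation in the $i$th variable at the $2k$ zeros of $\omega_i^2$.

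Divided differences are bounded by derivatives. By Newton's formula, the polynomial $I_1\cdots I_d\varphi$ therefore has coefficients bounded by $C|\varphi|_k$, and
$$|\varphi-I_1\cdots I_d\varphi|\le\sum_i|I_1\cdots I_{i-1}(\varphi-I_i\varphi)|\le C|\varphi|_k\sum_i\omega_i^2(\theta_i).$$
The right side is a polynomial that vanishes on the support of $H$, so its $G$-integral equals its $(G-H)$-integral. It follows that
$$\Big|\int\varphi\,d(G-H)\Big|\le C|\varphi|_kM(G,H),$$
where $M(G,H)$ is the largest absolute difference between moments of degree at most $2k$ in each variable.

Suppose that $\int|f_{G_j}-f_{H_j}|d\nu/M(G_j,H_j)\to0$ for some sequence with $H_j\in\mathcal M_k$. The functionals $(G_j-H_j)/M(G_j,H_j)$ are bounded for the separable norm $|\cdot|_k$. A subsequence converges pointwise to a bounded functional $\ell$, and $\ell\neq0$ because one of its moments has modulus one.

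By Fatou's lemma and continuity, the entire function $y\mapsto\ell\{f(y;\cdot)\}$ vanishes on the support of $\nu$. By $A_2$ it vanishes on $\{0,1,\dots\}^d$. Polynomials in $e^{\theta_1},\dots,e^{\theta_d}$, multiplied by $e^{-\psi}$, are dense for $|\cdot|_k$. Hence $\ell=0$, a contradiction. This proves (8). The same density argument proves that $G\mapsto P_G$ is one-to-one.

Finally, (5) and (8) give $|\partial_y^\beta(f_G-f_H)|\le Ce^{(R+1)|y|}\int|f_G-f_H|d\nu$ for $|\beta|\le d$. The remaining claims follow from this bound, $h^2\le\chi^2$, $A_1$ and (6). ♠

We now take $d=1$. Counting zeros in Chebyshev systems is a standard tool for mixtures and spike recovery; see Lindsay and Roeder (1993), Schiebinger, Robeva and Recht (2018) and Duval (2020).

For $x=(x_1,\dots,x_r)$, with repetitions allowed, let $e_j(y;x)$ be the divided difference of $\theta\mapsto e^{\theta y}$ at $x_1,\dots,x_j$. The functions $e_1,\dots,e_r$ are continuous in $x$. They form a basis of the space $U_x$ of solutions of $\prod_j(d/dy-x_j)u=0$. By Rolle's theorem, a non-zero element of $U_x$ has at most $r-1$ real zeros, counted with multiplicity.

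**Lemma 3** *Let $x\in\Theta^{2k+1}$, $\tau_1,\dots,\tau_k\in\Theta$ and $G\in\mathcal P$. Put $V=U_{(\tau_1,\tau_1,\dots,\tau_k,\tau_k)}$. Let $u=\sum_j\gamma_je_j(\cdot\,;x)$, with $|\gamma|=1$, satisfy $\int uv/f_G\,d\nu=0$ for all $v\in V$. After a change of the sign of $u$ if necessary:*

*(a) $u(y)>0$ for large $|y|$;*

*(b) $\Gamma(\theta)=E_\theta(u/f_G)$ is non-negative on $\mathbf R$ and vanishes exactly at the $\tau_j$;*

*(c) $\int qu\,d\nu\ge1/C$.*

**Proof.** Let $u$ change sign at $y_1<\dots<y_r$, where $r\le2k$. Suppose that $r<2k$. The span of the first $r+1$ basis functions of $V$ contains a non-zero $v$ vanishing at these points. Its zeros are then exactly these points, and they are simple. So $uv$ has one sign and finitely many zeros. This contradicts orthogonality, since $\nu$ has infinite support. Hence $r=2k$, and we may choose the sign so that (a) holds.

For $\theta\in\mathbf R$, let $w_\theta(y)$ be the divided difference of the exponential at $\tau_1,\tau_1,\dots,\tau_k,\tau_k,\theta$. Put $\omega(\theta)=\prod_j(\theta-\tau_j)$. Newton's formula gives $e^{\theta y}-\omega^2(\theta)w_\theta(y)\in V$, so
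$$\Gamma(\theta)=e^{-\psi(\theta)}\omega^2(\theta)S(\theta),\qquad S(\theta)=\int uw_\theta/f_G\,d\nu .$$
Subtract from $w_\theta$ the element of $V$ that agrees with it at $y_1,\dots,y_{2k}$. The difference $v_\theta$ is a non-zero element of a space $U_{x'}$ of dimension $2k+1$. It therefore has simple zeros at the $y_i$ and no others. Thus $uv_\theta$ has one sign, and $S(\theta)=\int uv_\theta/f_G\,d\nu\ne0$ for every $\theta$.

For $\theta>\max\tau_j$, $v_\theta$ is positive near $+\infty$, so $S(\theta)>0$. By continuity $S>0$ everywhere, which proves (b).

By (3), $\int qu\,d\nu=\iint e^{\psi(\theta+s)-\psi(\theta)}\Gamma(\theta+s)\,d\rho\,dG$. This is positive because $\rho$ has no atoms. The set of $(x,\tau,G,\gamma)$ satisfying the hypotheses is compact, and $|\int qu\,d\nu|$ is continuous and nowhere zero on it. This proves (c). ♠

**Lemma 4** *Let $\hat G$ maximize (1) with the penalty (2). Let $G_0\in\mathcal P$, $\delta=\|Q_n-P_{G_0}\|$ and $\varepsilon=\lambda_n/n$.*

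*(a) If $G_0\in\mathcal M_k$ and $\varepsilon>C\delta$, then $\hat G\in\mathcal M_k$.*

*(b) We have $h^2(\hat G,G_0)\le C(\delta+\varepsilon)$. If $G_0$ or $\hat G$ lies in $\mathcal M_k$, then $h(\hat G,G_0)\le C(\delta+\varepsilon)$.*

**Proof.** Write $\hat f=f_{\hat G}$, $f_0=f_{G_0}$ and $D=D(\cdot\,;\hat G)$. Then $D\le0$ on $\Theta$, and $D=0$ on the support of $\hat G$.

(a) Suppose that this support contains points $t_1<\dots<t_{k+1}$. Then $D'(t_1)\le0$, and $D'(t_j)=0$ for $2\le j\le k$. Apply Lemma 3 with $G=\hat G$, with $x=(t_1,t_1,\dots,t_k,t_k,t_{k+1})$, and with the $\tau_j$ listing the support of $G_0$. A suitable $u$ exists because only $2k$ linear conditions are imposed. Write
$$u(y)=\sum_{j\le k+1}a_jf(y;t_j)+\sum_{j\le k}b_j\,\partial_\theta f(y;t_j).$$
Since $u>0$ near $-\infty$, we have $b_1\le0$. Hence, by (4),
$$0\le\sum_ja_jD(t_j)+\sum_jb_jD'(t_j)=Q_n(u/\hat f)-\varepsilon\int qu\,d\nu-\Big(1-\varepsilon\int p\,d\hat G\Big)\int u\,d\nu .$$
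Here $\int u\,d\nu=\int\Gamma d\hat G\ge0$ and $\varepsilon p\le1$. Also $P_{G_0}(u/\hat f)=\int\Gamma dG_0=0$. Since $|u|+|u'|\le Ce^{(R+1)|y|}$, Lemma 3(c) and (6) give
$$\varepsilon/C\le(Q_n-P_{G_0})(u/\hat f)\le C\delta .$$
This proves (a).

(b) The inequality $\int D\,dG_0\le0$ can be written as
$$\chi^2(G_0,\hat G)\le(P_{G_0}-Q_n)\{(f_0-\hat f)/\hat f\}+\varepsilon\int p\,d(G_0-\hat G).$$
By (6) the right side is at most $C(\delta+\varepsilon)$. If either distribution lies in $\mathcal M_k$, then by (8) and (9) it is at most $C(\delta+\varepsilon)h(\hat G,G_0)$. ♠

**Proof of Theorem 1.** (a) Let $H\in\mathcal M_k$ attain $\Delta_k(G_0)$. By Lemma 2, $\|Q_n-P_H\|\le\delta+C\Delta_k(G_0)$. By Lemma 1, $\delta$ is below any fixed small multiple of $\varepsilon$ except with probability $C/(n\varepsilon^2)$. Lemma 4(a), applied to $H$, gives the first implication, and Lemma 4(b) gives the second. Part (c) follows from Lemmas 1 and 4(b).

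(b) If $K(G_0)=k\ge2$, then $\Delta_{k-1}(G_0)>0$ by compactness and identifiability. Sufficiency and honesty therefore follow from (a).

Suppose that $\lambda_n/n\ge\varepsilon_0>0$ along a subsequence. Choose $G_0$ of order two with $\Delta_1(G_0)\le\varepsilon_0/C$. By (a), $\hat K_n=1$ with probability tending to one along that subsequence.

Suppose instead that $\lambda_n=O(\sqrt n)$ along a subsequence. Fix $G_0$ of order $k$. Let $G_n=(1-s)G_0+sU$, where $U$ is uniform on $\Theta$ and $s=A/\sqrt n$. For $H\in\mathcal M_k$, apply (8) to the square of a monic polynomial of degree $k$ whose zeros form the support of $H$. This gives $\Delta_k(G_n)\ge s/C$.

For a large constant $A$, Lemmas 1 and 4(b) now give $P_{G_n}(\hat K_n>k)\ge1/2$. Since $\chi^2(G_n,G_0)\le Cs^2$, (7) shows that $P_{G_0}(\hat K_n>k)$ does not tend to zero. ♠

**Proof of Theorem 2.** Let $G_0\in\mathcal M_k$, $\delta=\|Q_n-P_{G_0}\|$ and $h=h(\hat G_n,G_0)$. With $G_s=(1-s)G_0+s\hat G_n$,
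$$\log(f_{\hat G_n}/f_{G_0})=\int_0^1(f_{\hat G_n}-f_{G_0})/f_{G_s}\,ds .$$
The $P_{G_0}$-mean of this function is at most $-h^2$. By (9),
$$a_n(\hat K_n-k)\le l_n(\hat G_n)-l_n(G_0)\le n(C\delta h-h^2).$$
So $\hat K_n>k$ implies $a_n\le Cn\delta^2$, and in all cases $h^2\le C\delta h+ka_n/n$. Lemma 1 completes the proof. ♠

We turn to $d\ge2$. Convexity enters only through the next lemma. It is a form of the general principle that convexly penalized estimators concentrate; compare van de Geer and Wainwright (2017).

**Lemma 5** *Let $J_n$ be a convex penalty. For each $G\in\mathcal P$, the function $H\mapsto nP_G\log f_H-J_n(H)$ has a unique maximizer $T(G)$, and $T:\mathcal P\to\mathcal P$ is continuous. Whenever $\hat G_n\in\mathcal M_K$,*
$$h\{\hat G_n,T(G)\}\le C\|Q_n-P_G\|\quad\text{for all }G\in\mathcal P.$$

**Proof.** By (5), $P_G\log f_H$ is jointly continuous in $(G,H)$. Compactness and lower semicontinuity give existence. Strict concavity of the logarithm and Lemma 2 give uniqueness. If $G_j\to G$, every limit point of $T(G_j)$ is a maximizer for $G$. So $T$ is continuous.

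Let $\hat f$ and $\bar f$ be the mixture densities of $\hat G_n$ and $T(G)$, and put $Z=[J_n\{T(G)\}-J_n(\hat G_n)]/n$. Move from each maximizer a fraction $s$ of the way towards the other. Use the convexity of $J_n$, divide by $s$, and let $s\downarrow0$. This gives
$$Q_n\{(\bar f-\hat f)/\hat f\}\le Z,\qquad P_G\{(\hat f-\bar f)/\bar f\}\le-Z .$$
Adding these inequalities and using (9), with $h=h\{\hat G_n,T(G)\}$, we get
$$P_G\frac{(\bar f-\hat f)^2}{\bar f\hat f}\le(P_G-Q_n)\frac{\bar f-\hat f}{\hat f}\le Ch\,\|Q_n-P_G\| .$$
By the Cauchy–Schwarz inequality, the left side is at least $(\int|\bar f-\hat f|d\nu)^2/\int(\bar f\hat f/f_G)\,d\nu$. By Lemma 2 and (5), this is at least $h^2/C$. ♠

The next construction uses the trigonometric moment body of Carathéodory (1911).

**Lemma 6** *Given $k$ and $r_0>0$, there is a closed ball $\mathbf B\subset\mathbf C^k$ of positive radius, centred at $0$, with the following property. For each $t\in(0,r_0]$ there is a weakly continuous family $\{F_w:w\in\mathbf B\}$ of distributions on $\mathbf C$ such that:*

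*(a) $\int z^jdF_w=w_j$ for $j=1,\dots,k$;*

*(b) $F_w$ is carried by a circle $|z|=r(w)$, with $t\le r(w)\le r_0$;*

*(c) there is a distribution $F'_w$ on that circle, with at most $k$ atoms, such that either $F_w'=F_w$, or $r(w)=t$ and the two have the same moments in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$ of degree less than $k$.*

**Proof.** Let $\mathcal C\subset\mathbf C^k$ be the set of vectors $(\int\zeta^jd\mu)_{j\le k}$, where $\mu$ ranges over the distributions on the unit circle. It is compact and convex. Perturbing the uniform distribution $\mu_0$ by small trigonometric polynomials shows that $0$ is an interior point.

At $x\in\partial\mathcal C$, a supporting hyperplane gives a non-zero, non-negative trigonometric polynomial of degree at most $k$. It vanishes on the support of every distribution representing $x$, and it has at most $k$ distinct zeros. By the Vandermonde determinant, $x$ has a unique representing distribution $\mu_x$, which has at most $k$ atoms. Uniqueness makes $\mu_x$ continuous on $\partial\mathcal C$. Extend it continuously to $\mathcal C$ by
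$$\mu_{sx}=s\mu_x+(1-s)\mu_0,\qquad x\in\partial\mathcal C,\quad 0\le s\le1 .$$

Let $\Lambda_sx=(sx_1,\dots,s^kx_k)$. For $0<s<1$, convolution with the Poisson kernel turns the moments $x$ into $\Lambda_sx$ and produces a density that is bounded away from zero. So $\Lambda_s\mathcal C$ lies in the interior of $\mathcal C$.

Choose $\mathbf B\subset\Lambda_{r_0}\mathcal C$, and let $r(w)=\min\{r\ge t:\Lambda_{1/r}w\in\mathcal C\}$. This function is lower semicontinuous because $\mathcal C$ is closed, and upper semicontinuous by the preceding paragraph. Put $x=\Lambda_{1/r(w)}w$, and let $F_w$ be the dilation of $\mu_x$ by $r(w)$. Then (a) and (b) hold.

If $r(w)>t$, then $x\in\partial\mathcal C$ and we take $F'_w=F_w$. Otherwise, move the last coordinate of $x$ until a point $x'\in\partial\mathcal C$ is reached, and let $F'_w$ be the dilation of $\mu_{x'}$ by $t$. On a circle, a polynomial of degree less than $k$ is a trigonometric polynomial of degree less than $k$. This proves (c). ♠

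The following bound is proved by the contour method used for power sums (Turán, 1984).

**Lemma 7** *If $\mu$ is a non-negative measure supported on at most $k$ points of $\mathbf C$, then for every $r>0$,*
$$\mu(|z|\ge r)\le C\sum_{j=1}^kr^{-j}\Big|\int z^jd\mu\Big| .$$

**Proof.** By scaling, take $r=1$. Some circle $|\zeta|=s$ with $1/2<s<1$ is at distance at least $1/(4k+4)$ from every atom $z_j$. With $\omega(z)=\prod_j(z-z_j)$, define
$$v(z)=\frac1{2\pi i}\oint_{|\zeta|=s}\frac{z}{\zeta(z-\zeta)}\Big\{1-\frac{\omega(z)}{\omega(\zeta)}\Big\}d\zeta .$$
This is a polynomial of degree at most $k$, with $v(0)=0$ and $v(z_j)=I(|z_j|>s)$. On $|z|=2$ we have $|\omega(z)/\omega(\zeta)|\le(12k+13)^k$. By Cauchy's estimates, the coefficients of $v$ are bounded by a constant depending only on $k$. Now use $\mu(|z|\ge1)\le\int v\,d\mu$. ♠

We prove Theorems 3 and 5 together. Write $G_*=\sum_{l=1}^m\pi_l\delta_{\theta^l}$, with distinct atoms and positive weights. There are two cases.

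- *Case I:* $L=1$, and $k,K,G_*,\mathcal N$ are as in Theorem 3, with $\theta^1$ interior.
- *Case II:* $k=3$, $m=L$, $K=3L$, $\mathcal N=\mathcal P$, and all the $\theta^l$ are interior.

**Lemma 8** *In either case there is $\kappa>0$ with the following property. For all sufficiently small $t$ and any continuous maps $T_1,\dots,T_L:\mathcal P\to\mathcal P$, there exist $G\in\mathcal P$ and $G'\in\mathcal N\cap\mathcal M_K$ with $\chi^2(G,G')\le Ct^{2k}$, such that no $H\in\mathcal M_K$ and $l\le L$ satisfy both*
$$h(H,G)\le\kappa t^2\qquad\text{and}\qquad h\{H,T_l(G)\}\le\kappa t^k.\tag{10}$$

**Proof.** *Step 1: a family of populations.* Choose $r_0\le1/2$ so that the closed balls of radius $2r_0$ about the $\theta^l$ are disjoint, and those with $l\le L$ lie in $\Theta$. Take $r_0$ so small that spreading each mass $\pi_l$ within distance $r_0$ of $\theta^l$ always gives a member of $\mathcal N$. Let $t\le r_0$.

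Let $\phi_l$ be smooth, with $0\le\phi_l\le1$, equal to one within distance $r_0$ of $\theta^l$ and zero beyond $2r_0$. Let $z_l(\theta)\in\mathbf C$ have the first two coordinates of $\theta-\theta^l$ as its real and imaginary parts. Define
$$\Phi_l(H)=\pi_l^{-1}\Big(\int\phi_lz_l^j\,dH\Big)_{j=1,\dots,k}\in\mathbf C^k .$$

For $w=(w^1,\dots,w^L)\in\mathbf B^L$, form $G_w$ from $G_*$ by replacing each $\delta_{\theta^l}$, $l\le L$, with a copy of $F_{w^l}$. The copy is placed in the plane of the first two coordinates, with origin at $\theta^l$. Form $G'_w$ in the same way from the $F'_{w^l}$. Then $\Phi_l(G_w)=w^l$ and $G'_w\in\mathcal N\cap\mathcal M_K$.

By Lemma 6(c), Taylor's formula and (5),
$$|f_{G_w}-f_{G'_w}|\le Ct^ke^{(R+1)|y|}.$$
Hence $\chi^2(G_w,G'_w)\le Ct^{2k}$.

*Step 2: a fixed point.* Let $V=\mathbf C^k$ in Case I, and $V=\{(0,0,z):z\in\mathbf C\}$ in Case II. Let $\Pi$ be the nearest point projection onto $\mathbf B\cap V$. The map
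$$w\mapsto\big(\Pi[w^l-\Phi_l\{T_l(G_w)\}]\big)_{l\le L}$$
is continuous from the compact convex set $(\mathbf B\cap V)^L$ to itself. By Brouwer's theorem it has a fixed point $w$. Put $G=G_w$ and $G'=G'_w$.

Suppose that $H$ and $l$ satisfy (10). By (8),
$$|\Phi_l(H)-w^l|\le C\kappa t^2,\qquad|\Phi_l(H)-\Phi_l\{T_l(G)\}|\le C\kappa t^k.\tag{11}$$
For small $\kappa$, the vector $w^l-\Phi_l\{T_l(G)\}$ therefore lies in $\mathbf B$, where $\Pi$ acts as the orthogonal projection onto $V$. The fixed point equation then says that the $V$-component of $\Phi_l\{T_l(G)\}$ is zero.

Let $\mu$ be the image of the measure $\phi_l\,dH$ under $z_l$. It has mass at most one and is carried by the unit disc. Its moments $M_j=\int z^jd\mu$ satisfy
$$|M_j|\le C\kappa\,t^{\max(j,2)},\qquad j=1,\dots,k.\tag{12}$$
In Case I this follows from the second bound in (11). In Case II it follows from the second bound for $j=3$, and from the first for $j=1,2$.

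*Step 3: $\mu$ has at most $k$ atoms.* In Case I, (8) gives $\int\phi_i\,dH\ge\pi_i-C\kappa t^2>0$ for $i=2,\dots,m$. So each of the other $m-1$ balls contains an atom of $H$, and at most $K-(m-1)=k$ atoms remain.

In Case II, each $F_{w^i}$ has $\int z\,dF_{w^i}=\int z^2dF_{w^i}=0$. Its variance in every direction is therefore $r(w^i)^2/2\ge t^2/2$. If $\ell$ is the signed distance to a line meeting the unit disc, then (8) gives
$$\int\phi_i\,\ell^2(z_i)\,dH\ge\pi_it^2/2-C\kappa t^2>0 .$$
So each of the $L$ balls contains at least three atoms of $H$. Since $H\in\mathcal M_{3L}$, each contains exactly three.

*Step 4: the contradiction.* Put $\eta=(\pi_l/2)^{1/2}$. Let $z$ be an atom of $\mu$ with $|z|\ge\eta t$. By Lemma 7 with $r=|z|\le1$, and by (12),
$$|z|^2\mu(\{z\})\le C\Big\{|M_1|+\sum_{j=2}^k(\eta t)^{2-j}|M_j|\Big\}\le C\kappa t^2 .$$
The other atoms contribute at most $\eta^2t^2$ to the second moment. Thus
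$$\int|z|^2d\mu\le(\pi_l/2+C\kappa)t^2 .$$
On the other hand, (8), (10) and Lemma 6(b) give
$$\int|z|^2d\mu\ge\int\phi_l|z_l|^2dG-C\kappa t^2\ge(\pi_l-C\kappa)t^2 .$$
These bounds are incompatible for small $\kappa$. None of the constants depends on $t$ or on the maps $T_l$. ♠

**Proof of Theorems 3 and 5.** Let $T_l$ be the map of Lemma 5 for the $l$th penalty, and let $\hat G_{nl}$ be the corresponding MPLE. Apply Lemma 8 with $t=An^{-1/(2k)}$, where $A$ is a constant to be chosen.

By Lemma 1 there is a constant $B$, independent of $A$, such that the event $E=\{\|Q_n-P_G\|\le B/\sqrt n\}$ has $P_G(E)\ge1/2$. Let $C_1$ be the constant in Lemma 5. Choose $A$ so that $\kappa A^k\ge C_1B$ and $\kappa A^2\ge2b$.

On $E$, each $\hat G_{nl}$ that lies in $\mathcal M_K$ satisfies
$$h\{\hat G_{nl},T_l(G)\}\le C_1B/\sqrt n\le\kappa t^k .$$
By Lemma 8 it must then satisfy $h(\hat G_{nl},G)>\kappa t^2$. Since $k\ge3$, for large $n$ we obtain
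$$h(\hat G_{nl},G')\ge\kappa t^2-Ct^k\ge\kappa t^2/2\ge b\,n^{-1/k}.$$
Finally, (7) gives $P_{G'}(E)\ge\frac14\exp(-CA^{2k})$. Call this number $\alpha$ and take $G_n=G'$. Case I is Theorem 3, and Case II is Theorem 5. ♠

**Proof of Theorem 4.** (a) Take $G_n$ from Theorem 3 with $2b$ in place of $b$. By honesty and Lemma 1, the event
$$E_n=\{\hat K_n\le K,\ \|Q_n-P_{G_n}\|\le n^{-2/5}\}$$
has $P_{G_n}$-probability tending to one. For large $n$ it meets the event in Theorem 3, so $h(\hat G_n,G_n)\ge2bn^{-1/k}$ for some sample in $E_n$.

By Lemma 5, the fits for any two samples in $E_n$ are within $Cn^{-2/5}=o(n^{-1/k})$ of each other. Hence $h(\hat G_n,G_n)>bn^{-1/k}$ throughout $E_n$ for large $n$.

(b) For $k\ge3$ and $N\ge1$, let
$$\mathcal U_{k,N}=\bigcup_{n\ge N}\big\{G\in\mathcal P:\ P_G\{h(\hat G_n,G)>n^{-1/k}\}>1/2\big\}.$$
For fixed $n$, this probability is lower semicontinuous in $G$ by Fatou's lemma. So $\mathcal U_{k,N}$ is open. Finite mixing distributions with interior support points are dense in $\mathcal P$, so part (a) shows that $\mathcal U_{k,N}$ is dense.

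The space $\mathcal P$ is compact and metrizable. By Baire's theorem, $\bigcap_{k,N}\mathcal U_{k,N}$ is a dense $G_\delta$ set. If $h(\hat G_n,G)=O_p(n^{-\gamma})$ and $k>1/\gamma$, then $P_G\{h(\hat G_n,G)>n^{-1/k}\}\to0$, so $G$ lies outside this set. ♠
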